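# Equivariance Problems with Atom-Variables: A Local-to-Global Principle and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nominal generalization with atom-variables relies on the equivariance problem: given terms $s,t$ and a freshness context $\nabla$, find a permutation $\pi$, built from swappings of atom-variables, with $\nabla\models\pi\cdot s\approx_E t$. We ask whether such a $\pi$ must exist when $t$ is a renaming of $s$ under each interpretation separately. We work over finite signatures of free, associative (A), commutative (C) and associative-commutative (AC) symbols that contain a symbol of arity at least two. The answer is no. The only obstruction is a system of linear equations over $\mathbb F_2$, which comes from the interpretations that give the atom-variables exactly two values.

This determines the complexity of the problem, for which a doubly exponential upper bound had been given. It is coNP-complete without AC symbols, and complete for coNP with a graph isomorphism oracle with them. If no C or AC symbol occurs, every solvable problem has a solution of polynomial size. Nesting of swappings is essential: a solution without nesting may not exist, and when it exists it may need exponential length.

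## 1 Introduction

The equivariance problem asks whether one expression is a renaming of another. Given $s$ and $t$, one looks for a permutation $\pi$ of names such that $\pi\cdot s$ and $t$ are $\alpha$-equivalent. For instance, $(a\ b)$ renames $f(a,\lambda c.b)$ to $f(b,\lambda c.a)$, whereas nothing renames $f(a,a)$ to $f(a,b)$. Nominal generalization algorithms solve this problem whenever they try to replace two generalization variables by $X$ and $\pi\cdot X$.

In the language $\mathrm{NL}_A$ [16, 18], names are represented by *atom-variables*, and different atom-variables may denote the same atom. A permutation is then an expression whose meaning depends on which atom-variables coincide. Since it is written into the generalization, one expression has to work under all interpretations. Nantes-Sobrinho, Schmidt-Schauß, Baumgartner and Kutsia [14] identify this problem as the main difficulty in generalization modulo A, C and AC, and give a doubly exponential upper bound for it.

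We study the gap between having a renaming for each interpretation and having one expression for all of them. Consider
$$s=f(\lambda B.A,\ \lambda C.B,\ \lambda A.C),\qquad t=f(\lambda A.B,\ \lambda B.C,\ \lambda C.A).$$
If $A,B,C$ denote three atoms, a 3-cycle renames $s$ to $t$. If they denote two atoms, a transposition does, and if they denote one, the identity does. Nevertheless, no $\mathrm{NL}_A$-permutation renames $s$ to $t$ (Example 9).

**Contributions.** Throughout, the signature is finite and has a symbol of arity at least two. A permutation is *flat* if it is a list of swappings of plain atom-variables.

1. We determine the group of $\mathrm{NL}_A$-permutations and its subgroup of flat permutations (Theorem 3). This replaces the upper bound on the number of permutations in [14, Appendix C] by an exact count.
2. We show that renamings for the separate interpretations can be combined into one permutation iff a linear system over $\mathbb F_2$ is satisfiable (Theorem 8).
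3. We prove that solvability is coNP-complete for signatures without AC symbols and $\mathrm{coNP}^{\mathrm{GI}}$-complete for the others, where GI is graph isomorphism (Theorem 13).
4. We show that solvable problems have solutions of polynomial size if no C or AC symbol occurs. If C symbols but no AC symbols occur, this holds with sharing (Theorem 15). Flat solutions can require exponentially many swappings (Theorem 16).

**Related Work.** With concrete atoms and no equational theory, equivariance is decidable in polynomial time [4]. Generalization with atom-variables in the empty theory is treated in [16]. Equivariant unification [7] and nominal unification with atom-variables [18] are NP-complete. There the unknown names are quantified existentially, so our question does not arise. Our coNP lower bound is a routine encoding of satisfiability, in the manner of these works. Equivalences of terms that are as hard as GI appear in [3, 17].

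The operation $(a\ b)\cdot c$ is the *switching function* of universal algebra. The contrast between its affine behaviour on two elements and its power on three or more is known from the theory of homogeneous operations [8, 12, 19]. Theorem 3(2) is the counterpart of that contrast for permutation expressions. We prove it directly, using commutators in a way familiar from [1]. The Boolean gadgets in Theorem 13 are the usual ones for isomorphism problems [6, 9], and the counting argument in Theorem 16 is due to Barrington, Straubing and Thérien [2].

## 2 Preliminaries

We use the languages and the semantics of [14].

### 2.1 The Ground Language

Fix a finite signature $\Sigma$ with a symbol of arity at least two. Each symbol is free, or is binary and declared A, C or AC. Ground terms are built from atoms $a,b,\ldots$, function applications and abstractions $\lambda a.S$. The relation $\approx_E$ is equality modulo $\alpha$-renaming and the declared axioms, and $a\#S$ means that $a$ is not free in $S$. Ground permutations are written $\sigma,\tau$, and products act from right to left. Up to $\approx_E$, the term $\sigma\cdot S$ depends only on the restriction of $\sigma$ to the free atoms of $S$.

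The *tree* of a ground term is obtained by flattening associative symbols, erasing the names at binders, and replacing bound atoms by de Bruijn indices. An *isomorphism* of trees preserves labels, and preserves the order of children except at C and AC nodes. We use the standard fact that two ground terms are related by $\approx_E$ iff their trees are isomorphic.

### 2.2 The Language $\mathrm{NL}_A$

Terms, suspensions and permutations are built from atom-variables $A$ and term-variables $X$:
$$s::=W\mid\pi\cdot X\mid f(s_1,\ldots,s_k)\mid\lambda W.s,\qquad W::=\pi\cdot A,\qquad \pi::=\mathit{id}\mid(W_1\ W_2)\circ\pi .$$
We write $A$ for $\mathit{id}\cdot A$, and read $\pi\cdot(\pi'\cdot A)$ as $(\pi\circ\pi')\cdot A$. The *size* of an expression is its number of symbols. Its *shared size* is its number of distinct subexpressions.

A *freshness context* $\nabla$ is a finite set of constraints $W\#s$. An *interpretation* $\rho$ maps atom-variables to atoms and term-variables to ground terms, and acts homomorphically. It *respects* $\nabla$ if it makes all constraints true.

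**Definition 1.** An *equivariance problem* $(\nabla,\Psi)$ consists of a freshness context and a finite set $\Psi$ of equations $s\sqsubseteq t$.

- A *solution* is an $\mathrm{NL}_A$-permutation $\pi$ such that $\pi\rho\cdot s\rho\approx_E t\rho$ for all equations and all $\rho$ that respect $\nabla$.
- The problem is *solvable* if it has a solution, and *flatly solvable* if it has a flat one.
- It is *pointwise solvable* if for every $\rho$ that respects $\nabla$ there is a ground permutation $\sigma$ with $\sigma\cdot s\rho\approx_E t\rho$ for all equations.

The rule Merge of [14] needs a solution in this sense. We write $N$ for the size of the problem and $A_1,\ldots,A_n$ for its atom-variables, adding a dummy one if there are none. Other atom-variables in a solution are unconstrained and can be replaced by $A_1$. So we consider only permutations over $A_1,\ldots,A_n$.

## 3 The Semantics of $\mathrm{NL}_A$-Permutations

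An interpretation determines a partition $P$ of $\{1,\ldots,n\}$, in which $i$ and $j$ share a block iff $A_i$ and $A_j$ have the same value. Let $|P|$ be the number of blocks, and order the blocks by their least elements. Fix atoms $a_1,\ldots,a_n$ and put $D_P=\{a_1,\ldots,a_{|P|}\}$. Let $\rho_P$ send $A_i$ to $a_r$ when $i$ lies in the $r$-th block.

We write $W_P\in D_P$ and $\pi_P\in\mathrm{Sym}(D_P)$ for the *values at $P$*, that is, under $\rho_P$. Every interpretation is the image of an extension of some $\rho_P$ under a ground permutation, and all our notions are invariant under ground permutations. Hence it suffices to consider extensions of the $\rho_P$. In particular, the meaning of $\pi$ is the family $(\pi_P)_P$.

Signs of permutations are taken in $\mathbb F_2$, with $0$ for even. The *cut vector* $c_P\in\mathbb F_2^{\binom n2}$ has entry $1$ at $\{i,j\}$ iff $P$ separates $i$ and $j$. For $u\in\mathbb F_2^{\binom n2}$, let $\omega_u$ be the product, in some fixed order, of the swappings $(A_i\ A_j)$ with $u_{\{i,j\}}=1$. Its sign at $P$ is the scalar product $u\cdot c_P$.

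**Lemma 2.** *For every $P$ and every even $\sigma\in\mathrm{Sym}(D_P)$, some flat permutation has value $\sigma$ at $P$ and is the identity at every other partition.*

*Proof.* Let $\mathcal F$ be the group of families defined by flat permutations. The projection $\varphi_P:\mathcal F\to\mathrm{Sym}(D_P)$ is surjective. Let $K_P$ be its kernel.

For $Q\ne P$, some pair $i,j$ is separated by exactly one of the two partitions, say by $P$. Then $(A_i\ A_j)\in K_Q$, so the normal subgroup $\varphi_P(K_Q)$ contains a transposition and is all of $\mathrm{Sym}(D_P)$. Thus $K_PK_Q=\mathcal F$. This equation is symmetric in $P$ and $Q$. Hence $\varphi_P(K_Q)=\mathrm{Sym}(D_P)$ whichever of the two partitions separates the pair.

List the partitions other than $P$ as $Q_1,\ldots,Q_m$. Put $M_0=\mathcal F$ and $M_j=M_{j-1}\cap K_{Q_j}$. These subgroups are normal, so $[M_{j-1},K_{Q_j}]\subseteq M_j$. Every 3-cycle is a commutator of a 3-cycle and a transposition. By induction on $j$, the group $\varphi_P(M_j)$ therefore contains all even permutations. The case $j=m$ is the claim. ∎

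**Theorem 3 (Definable Families).** *Let $\sigma_P\in\mathrm{Sym}(D_P)$ be given for every partition $P$.*

1. *The family is defined by a flat permutation iff there is a $u$ with $\operatorname{sgn}\sigma_P=u\cdot c_P$ for all $P$.*
2. *It is defined by an $\mathrm{NL}_A$-permutation iff there is a $u$ with $\operatorname{sgn}\sigma_P=u\cdot c_P$ for all $P$ with two blocks.*

*Proof.* (1) Given a flat permutation, let $u_{\{i,j\}}$ be the parity of the number of its swappings of $A_i$ with $A_j$. Conversely, given $u$, every $\sigma_P\circ(\omega_u)_P^{-1}$ is even. Multiply $\omega_u$ by one permutation from Lemma 2 for each $P$.

(2) For $|P|=2$, identify $D_P$ with $\mathbb F_2$, and let $x_i$ be the value of $A_i$. The swapping of two values $y,z$, equal or not, acts on $D_P$ as translation by $y+z$. By simultaneous induction on the syntax:

- every suspension has a value $\sum_{i\in I}x_i$ with $|I|$ odd;
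- every permutation is a translation by some $\sum_{i\in I}x_i$ with $|I|$ even.

In both cases $I$ does not depend on $P$. Translation by $y$ has sign $y$, and $x_i+x_j$ is the entry of $c_P$ at $\{i,j\}$. Splitting $I$ into pairs gives $u$.

For the converse, let $|P|\ge3$. By Lemma 2, some flat $\gamma$ is the cycle $(a_1\,a_2\,a_3)$ at $P$ and the identity elsewhere. The nested swapping $(A_1\ \ \gamma\cdot A_1)$ is then a transposition at $P$ and the identity elsewhere. Together with Lemma 2, this lets us change the value of a permutation at $P$ arbitrarily, without changing its other values. Now $\omega_u$ already has value $\sigma_P$ whenever $|P|\le2$, and we correct it at the remaining partitions one by one. ∎

**Corollary 4.** *Let $S(n,k)$ be the number of partitions with $k$ blocks. Up to semantic equivalence, the $\mathrm{NL}_A$-permutations over $n$ atom-variables form the group*
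$$\mathbb Z_2^{\,n-1}\times\prod_{k=3}^n\mathrm{Sym}(k)^{S(n,k)} .$$
*The flat ones form a subgroup of order $2^{\binom n2}\prod_{k=3}^n(k!/2)^{S(n,k)}$.*

*Proof.* There are $2^{n-1}$ even sets $I$. They give different functions on two-block partitions, since the value at the partition that splits off $\{i\}$ tells whether $i\in I$. For the flat count, the map $u\mapsto(u\cdot c_P)_P$ is injective. Indeed, the cut vectors of the discrete partition and of the partition joining only $i,j$ differ exactly at $\{i,j\}$. ∎

For $n=4$ the two orders are $8\,957\,952$ and $559\,872$.

Theorem 3 also locates the extra expressive power of the EQR-contexts of [14, 16]. In standardized form, such a context assigns to each partition either False or a set of constraints $A_i\#X$. An interpretation must satisfy whatever is assigned to its partition.

**Corollary 5.** *For every EQR-context there is a freshness context over the same variables that is respected by the same interpretations, except possibly those that give all $A_i$ the same value.*

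*Proof.* Fix $i$, and fix $P$ with $|P|\ge2$. We find $\gamma_1,\ldots,\gamma_k$ that all move the value of $A_i$ at $Q$ iff $Q=P$. If $|P|\ge3$, one permutation from Lemma 2 suffices. If $|P|=2$, take one permutation for each pair $j,l$ separated by $P$. It agrees with $(A_j\ A_l)$ at two-block partitions and is the identity elsewhere, and it exists by Theorem 3(2).

The constraint $A_i\#\lambda(\gamma_1\cdot A_i)\ldots\lambda(\gamma_k\cdot A_i).r$ now says that $A_i\#r$ holds if the partition is $P$. Take $r=X$ to express $A_i\#X$, and $r=A_i$ to express False. ∎

## 4 Equivariance Problems in $\mathrm{NL}_A$ modulo Equational Theories

### 4.1 Local Solutions

Fix a problem $(\nabla,\Psi)$ and a partition $P$. Under an extension $\rho$ of $\rho_P$, a constraint $W\#r$ imposes one condition for each leaf of $r$ that is not below a binder with value $W_P$.

- A leaf $W'$ requires $W_P\ne W'_P$. We call $P$ *admissible* if all these conditions hold.
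- A leaf $\pi\cdot X$ requires $b\#X\rho$, where $b=\pi_P^{-1}(W_P)$. We call this atom $b$ *forbidden for $X$*.

Thus $\rho$ respects $\nabla$ iff $P$ is admissible and no $X\rho$ has a free atom that is forbidden for $X$.

**Definition 6 (Local Solutions).** Let $P$ be admissible. For each term-variable $X$, let $\bar b_X$ list the atoms of $D_P$ that are not forbidden for $X$, and let $h_X$ be a new free symbol of matching arity. The *template* $s^P$ is the instance of $s$ under $\rho_P$ extended by $X\mapsto h_X(\bar b_X)$. The set of *local solutions* is
$$L_P=\{\sigma\in\mathrm{Sym}(D_P)\mid\sigma\cdot s^P\approx_E t^P\text{ for all }s\sqsubseteq t\in\Psi\}.$$

**Lemma 7.** *A permutation $\pi$ is a solution iff $\pi_P\in L_P$ for every admissible $P$. The problem is pointwise solvable iff all these $L_P$ are non-empty.*

*Proof.* Fix an admissible $P$ and $\sigma\in\mathrm{Sym}(D_P)$.

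First suppose that $\sigma\in L_P$, and that $\rho$ extends $\rho_P$ and respects $\nabla$. A free atom of $X\rho$ that is not in $\bar b_X$ lies outside $D_P$. It is therefore neither moved nor captured in $\sigma\cdot s\rho$ or $t\rho$. So the trees of these terms arise from those of $\sigma\cdot s^P$ and $t^P$ as follows. Replace each $h_X$-subtree by the tree of $X\rho$, putting the label of the $j$-th child in place of the $j$-th atom of $\bar b_X$ and shifting indices under binders. Then flatten. Equal $h_X$-subtrees are replaced by equal trees, so $\sigma\cdot s\rho\approx_E t\rho$.

Next we construct one extension $\rho^*$ over $\Sigma$ for which the converse holds. Let $\bar b_X=(b_1,\ldots,b_m)$, and build $X\rho^*$ in three steps.

1. Using a symbol of arity at least two, form a term with at least $m+2$ leaves. Use different numbers of leaves for different $X$.
2. Put a chain of $j$ abstractions above the $j$-th leaf. Let the first $m$ leaves be the free atoms $b_1,\ldots,b_m$, and let the others be bound.
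3. Add at least one vacuous abstraction at the root, so that the trees of all $X\rho^*$ have the same number $K>N$ of nodes.

Then $\rho^*$ respects $\nabla$. The number of leading abstractions of $X\rho^*$ determines $X$, and each leaf is determined by the number of abstractions above it.

Suppose $\sigma\cdot s\rho^*\approx_E t\rho^*$. The inserted copies of the $X\rho^*$ are abstractions, so they survive flattening. They are exactly the subtrees with $K$ nodes, because any other subtree lies properly inside a copy, properly contains one, or has at most $N$ nodes. An isomorphism therefore maps copies to copies, with the same $X$, and maps the $j$-th leaf to the $j$-th leaf. It induces an isomorphism between the trees of $\sigma\cdot s^P$ and $t^P$. Hence, if $\sigma$ solves all equations under $\rho^*$, then $\sigma\in L_P$. This proves the first statement.

For the second statement, note that all free atoms of the instances under $\rho^*$ lie in $D_P$. A ground permutation that solves these instances can thus be replaced by a member of $\mathrm{Sym}(D_P)$. ∎

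### 4.2 The Local-to-Global Principle

Call an admissible $P$ *signed* if $L_P$ is non-empty and all its members have the same sign $\varepsilon_P$. Its *parity equation* is $u\cdot c_P=\varepsilon_P$, in the unknown vector $u\in\mathbb F_2^{\binom n2}$.

**Theorem 8 (Local-to-Global).**

1. *A problem is solvable iff it is pointwise solvable and the parity equations of its signed two-block partitions have a common solution.*
2. *It is flatly solvable iff it is pointwise solvable and the parity equations of all its signed partitions have a common solution.*

*Proof.* Necessity follows from Lemma 7 and Theorem 3. For sufficiency, let $u$ solve the equations. For admissible $P$ choose $\sigma_P\in L_P$. In (1), give it sign $u\cdot c_P$ when $|P|=2$. In (2), always give it this sign. This is possible because $L_P$ is non-empty, and either contains both signs or has $\varepsilon_P=u\cdot c_P$. For inadmissible $P$ put $\sigma_P=(\omega_u)_P$. Theorem 3 gives a permutation defining this family, and it is a solution by Lemma 7. ∎

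**Example 9 (Pointwise solvable, but not solvable).** Let $\nabla=\emptyset$ and
$$\Psi=\{\lambda B.A\sqsubseteq\lambda A.B,\quad\lambda C.B\sqsubseteq\lambda B.C,\quad\lambda A.C\sqsubseteq\lambda C.A\}.$$
The first equation is trivial if $A$ and $B$ have the same value. Otherwise it says that the value of $A$ is sent to that of $B$. The other two are analogous. So the local solutions are the identity for one block, the transposition for two blocks, and a 3-cycle for three. The two-block parity equations are
$$u_{AC}+u_{BC}=1,\qquad u_{AB}+u_{AC}=1,\qquad u_{AB}+u_{BC}=1 .$$
Their sum is $0=1$.

**Example 10 (Solvable, but not flatly).** Let $\nabla$ say that $A_1,A_2,A_3$ are pairwise distinct and that $B_1,B_2,B_3$ are pairwise distinct. Let $\Psi=\{A_i\sqsubseteq B_i\mid i\le3\}$. The problem is pointwise solvable and has no admissible two-block partition, so it is solvable.

For $\tau\in\mathrm{Sym}(3)$, the partition that joins each $B_i$ with $A_{\tau(i)}$ is signed, with sign $\operatorname{sgn}\tau$. Every pair of variables is separated by four or six of these six partitions, so their cut vectors sum to $0$. Their signs sum to $1$. Hence there is no flat solution. This is the parity argument behind Pólya's observation that changing signs of entries cannot turn the $3\times3$ permanent into the determinant [15].

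The algorithm of [14] represents its output by a map $A_i\mapsto W_i$. This does not avoid the obstruction. If such a map describes a local solution at every admissible partition, then $(A_1\ W_1)$ has that value at those with two blocks. By Theorems 3 and 8, the problem is then solvable. The obstruction does disappear if the context may be extended.

**Corollary 11.** *Let $(\nabla,\Psi)$ be pointwise solvable. Adding a new atom-variable $C$, with constraints $C\#V$ for all variables $V$ of the problem, makes it solvable. Doing so twice makes it flatly solvable.*

*Proof.* The new admissible partitions are the old ones with a singleton block added, and the templates are unchanged. An admissible two-block partition now comes from the old one-block partition, where the identity is a local solution. So $u=0$ works. With two new variables $C,C'$, the swapping $(C\ C')$ is odd and fixes all templates, so no partition is signed. ∎

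## 5 Deciding Equivariance modulo $E$

**Algorithm 1.** *Input:* a problem $(\nabla,\Psi)$.

1. For every admissible $P$, compute the set of signs of the members of $L_P$. Fail if it is empty.
2. Collect the parity equations of the signed two-block partitions.
3. Succeed iff Gaussian elimination finds a common solution.

By Theorem 8, this decides solvability. For flat solvability, use all signed partitions in step 2. For pointwise solvability, stop after step 1. Enumerating all partitions and permutations takes time $2^{O(n\log n)}N^{O(1)}$. The exact complexity depends on the cost of handling a single partition.

### 5.1 Computing Local Solutions

We use the following published results.

- **(Luks [11].)** Given generators of a 2-group acting on a set, and two colourings of the set, one can decide in polynomial time whether some group element carries one colouring to the other. If so, one can compute such an element and generators of the stabilizer of the first colouring.
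- **(Mathon [13]; see [10].)** With a GI oracle, one can compute in polynomial time an isomorphism between two coloured graphs, if there is one, and generators of their automorphism groups.
- **(OR-function [6, 10].)** From a list of pairs of graphs, one can compute in polynomial time a single pair that is isomorphic iff some pair in the list is.

**Lemma 12.** *Given a problem and an admissible $P$, the set of signs of $L_P$, and a member of $L_P$ if there is one, can be computed in polynomial time with a GI oracle. No oracle is needed if no AC symbol occurs in $\Psi$.*

*Proof.* Join the trees of the left templates under a new ordered root to form $\mathcal S$. Form $\mathcal T$ from the right templates in the same way. A *shape isomorphism* is an isomorphism after all free atoms have been given a common label. Call it *good* if two leaves carry the same free atom exactly when their images do. A good isomorphism from $\mathcal S$ to $\mathcal T$ induces a bijection between their free atoms, and $L_P$ consists of the extensions of these bijections to $D_P$.

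It suffices to find one good isomorphism, if there is one, and generators of the good automorphisms of $\mathcal S$. Indeed, suppose that $L_P\neq\emptyset$. If at least two atoms of $D_P$ are not free in $\mathcal S$, both signs occur. Otherwise extensions are unique, and $P$ is signed iff every generator induces an even permutation.

In general, add to each tree one vertex per free atom, adjacent to the leaves that carry it. Colour the tree nodes by shape label, by depth and, where order matters, by position among their siblings. The isomorphisms of the resulting graphs correspond to the good isomorphisms, so Mathon's result applies.

Without AC symbols, only binary nodes can have their children reordered. So the shape automorphisms of $\mathcal S$ form a 2-group. It is generated by one exchange for each C node whose two subtrees have the same shape. These generators and one shape isomorphism $g:\mathcal S\to\mathcal T$, if there is one, are found bottom-up. Let the group act on pairs of leaves that carry free atoms. In the first colouring, record whether the two leaves carry the same atom. In the second, record whether their images under $g$ do. Now Luks's result applies. ∎

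### 5.2 Complexity Results

From here on, $T,F,Z$ and their variants also denote atom-variables.

**Theorem 13 (Complexity).** *Under polynomial-time many-one reductions, each of solvability, flat solvability and pointwise solvability is*

1. *coNP-complete if $\Sigma$ has no AC symbol;*
2. *$\mathrm{coNP}^{\mathrm{GI}}$-complete if $\Sigma$ has an AC symbol.*

*Hardness in (2) holds already for $\nabla=\emptyset$ and a single equation built from atom-variables, abstractions and one AC symbol.*

*Proof.* **Upper bounds.** An unsatisfiable linear system in $d$ unknowns has an unsatisfiable subsystem of at most $d+1$ equations. By Lemma 7 and Theorem 8, a negative answer therefore has one of two certificates:

- an admissible $P$ with $L_P=\emptyset$;
- at most $\binom n2+1$ signed partitions whose parity equations are unsatisfiable.

For solvability the partitions in the second certificate must have two blocks. For pointwise solvability only the first certificate is allowed. Lemma 12 verifies both kinds.

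Both reductions below map positive instances to flatly solvable problems, and negative instances to problems that are not pointwise solvable. They therefore apply to all three notions.

**Hardness for coNP.** Let $\phi$ be a 3-CNF. Take atom-variables $T,C$, and atom-variables $Z_i,\bar Z_i$ for the literals. Let $\nabla$ contain every $Z_i\#\bar Z_i$. For each clause with literal variables $B_1,B_2,B_3$, add
$$T\#\lambda B_1.\lambda B_2.\lambda B_3.\lambda C.T .$$
This constraint says that $T$ equals $C$ or one of the three literal variables. The context is consistent, and it can be respected with $C\ne T$ iff $\phi$ is satisfiable. Put $\Psi=\{T\sqsubseteq T,\ T\sqsubseteq C\}$. If $\phi$ is unsatisfiable, then $\mathit{id}$ is a solution. Otherwise the problem is not pointwise solvable.

**Hardness for $\mathrm{coNP}^{\mathrm{GI}}$.** Let $\mathcal L\in\mathrm{coNP}^{\mathrm{GI}}$, let $M$ be a nondeterministic polynomial-time oracle machine for its complement, and let $x$ be an input.

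*Step 1: a normal form.* Let $y$ range over strings of a fixed polynomial length that describe a run of $M$ on $x$, its oracle answers, and an isomorphism for each positive answer. If $y$ describes an accepting run with correct isomorphisms, apply the OR-function to the negatively answered queries. Otherwise output an isomorphic pair. After padding, this computes in polynomial time graphs $G_y,G'_y$ on a fixed vertex set $\{1,\ldots,m\}$, with $m\ge3$, such that
$$x\in\mathcal L\iff G_y\cong G'_y\text{ for all }y .$$
Take a circuit that computes both adjacency matrices from $y$. Let $\phi(z_1,\ldots,z_q)$ be a 3-CNF whose models are the correct evaluations of this circuit. For $v<w$, let $z_{g(v,w)}$ and $z_{g'(v,w)}$ be its outputs.

We use atom-variables $T,F,B_1,\ldots,B_m,C_1,\ldots,C_m,Z_1,\ldots,Z_q$, and read $z_i$ as $Z_i=T$. Put
$$\psi\ :=\ (\text{two of }T,F,B_1,\ldots,B_m,C_1,\ldots,C_m\text{ are equal})\ \vee\ \neg\phi .$$
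Write $\psi$ as a formula of logarithmic depth with binary $\wedge$ and $\vee$. Its literals are equalities and disequalities $Z_i\ne T$.

*Step 2: encoding $\psi$.* Let $\oplus$ be an AC symbol, and define
$$[A,B]=\lambda A.\lambda B.A,\qquad \mathrm{set}(r,r')=(\lambda T.r)\oplus(\lambda T.r'),\qquad\langle r,r'\rangle=(\lambda T.r)\oplus(\lambda T.r)\oplus(\lambda T.r').$$
The value of $[A,B]$ is one of two inequivalent closed terms, depending on whether $A=B$. If the value of $T$ is not free in the components, then $\mathrm{set}$ and $\langle\ ,\ \rangle$ behave modulo $\approx_E$ as unordered and ordered pairs. Moreover, $\mathrm{set}$ is always symmetric.

Assign to each subformula a pair of terms $(\alpha,\beta)$, all of whose values are closed:

| subformula | $\alpha$ | $\beta$ |
|---|---|---|
| $A=B$ | $[A,B]$ | $[A,A]$ |
| $Z_i\ne T$ | $[T,Z_i]$ | $[T,F]$ |
| $\psi_1\wedge\psi_2$ | $\langle\alpha_1,\alpha_2\rangle$ | $\langle\beta_1,\beta_2\rangle$ |
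| $\psi_1\vee\psi_2$ | $\mathrm{set}(\langle\alpha_1,\alpha_2\rangle,\langle\beta_1,\beta_2\rangle)$ | $\mathrm{set}(\langle\alpha_1,\beta_2\rangle,\langle\beta_1,\alpha_2\rangle)$ |

Under any interpretation, the terms in the third row are equivalent iff both pairs $(\alpha_i,\beta_i)$ are. The terms in the fourth row are equivalent iff at least one pair is. The first row always represents its literal correctly, and the second does when $T\ne F$. When $T=F$, the formula $\psi$ is true whatever truth values the disequalities receive. Hence the pair $(\alpha,\beta)$ for $\psi$ satisfies
$$\alpha\rho\approx_E\beta\rho\iff\psi\text{ holds under }\rho .$$
Each level multiplies the size by a constant, so $\alpha$ and $\beta$ have polynomial size.

*Step 3: the equation.* Put
$$\Gamma=\bigoplus_{v<w}\lambda T.\langle[T,Z_{g(v,w)}],\,B_v\oplus B_w\rangle,\qquad\Gamma'=\bigoplus_{v<w}\lambda T.\langle[T,Z_{g'(v,w)}],\,C_v\oplus C_w\rangle .$$
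The problem has $\nabla=\emptyset$ and the single equation
$$\mathrm{set}(\langle\Gamma,\alpha\rangle,\langle\Gamma',\beta\rangle)\ \sqsubseteq\ \mathrm{set}(\langle\Gamma',\alpha\rangle,\langle\Gamma,\beta\rangle).$$

If $\psi$ holds at $P$, the identity is a local solution. If $\psi$ fails at $P$, then $T,F$ and all $B_v,C_v$ have distinct values, and the $Z_i$ encode the evaluation of the circuit on some $y$. The values of $\alpha$ and $\beta$ are closed and inequivalent. Thus $\sigma\in L_P$ iff $\sigma$ exchanges the values of $\Gamma$ and $\Gamma'$ up to $\approx_E$.

Such a $\sigma$ induces an isomorphism $G_y\to G'_y$. Conversely, an isomorphism $\iota$ gives the local solution $\prod_v(B_v\ C_{\iota(v)})_P$. It can be made even by multiplying with $(T\ F)_P$, since neither of these two atoms is free in the equation.

So if $x\in\mathcal L$, every $L_P$ has an even member. Then $u=0$ satisfies all parity equations, and the problem is flatly solvable. If $x\notin\mathcal L$, choose $y$ with $G_y\not\cong G'_y$. Give $T,F$ and all $B_v,C_v$ distinct values, and let each $Z_i$ equal $T$ or $F$ according to the evaluation on $y$. The resulting partition has $L_P=\emptyset$. ∎

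Graph non-isomorphism lies in the Arthur–Merlin class AM [10], so Step 1 shows that $\mathrm{coNP}^{\mathrm{GI}}\subseteq\mathrm{coAM}$. By [5], equivariance modulo AC is therefore not NP-hard unless the polynomial hierarchy collapses.

## 6 The Size of Solutions

The proof of Theorem 8 treats one partition at a time and produces very large solutions. To obtain small ones, we apply Theorem 3 to a constant number of variables only, and use the resulting expressions as gates.

### 6.1 Nested Solutions

A *test* is a Boolean formula, with $\neg$ and binary $\wedge$, whose atomic formulas are equalities between suspensions of size $O(N)$ over $A_1,\ldots,A_n$.

**Lemma 14 (Conditional Swappings).** *For every test $\psi$ of depth $d$ and all $i,j$, there is a permutation $(A_i\ A_j)^\psi$ of size $2^{O(d)}N^{O(1)}$ with the following values. If $|P|\ge3$ and $\psi$ holds at $P$, its value is $(A_i\ A_j)_P$. Otherwise it is the identity. If $\psi$ is given by a circuit, the shared size is polynomial in $N$ and the size of the circuit.*

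*Proof.* By Theorem 3(2) with $u=0$, a permutation can be prescribed freely at partitions with at least three blocks, while being the identity at the others. Applying such a permutation to a variable gives a suspension whose value can be prescribed freely at those partitions. We fix, once and for all:

- three suspensions in six variables whose values are distinct whenever the six variables take at least three values;
- a suspension $\mathsf{if}(B_1,B_2,B_3,B_4;T,F,Z)$ which, whenever $T,F,Z$ are distinct, has the value of $B_3$ if $B_1=B_2$, and that of $B_4$ otherwise;
- a permutation $\mathsf{sw}(B_1,B_2,B_3;T,F,Z)$ that acts as $(B_2\ B_3)$ if $T,F,Z$ are distinct and $B_1=T$, and is the identity in all other cases.

If $n\le2$, take $\mathit{id}$. Otherwise place all $\binom n3$ triples of variables at the leaves of a balanced binary tree. At each inner node, form a new triple by substituting the two triples below it into the three fixed suspensions. The depth is $O(\log n)$, so the triple $\hat T,\hat F,\hat Z$ at the root has size $n^{O(1)}$. Its values are distinct iff $|P|\ge3$.

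Use this triple as the last three arguments of $\mathsf{if}$ and $\mathsf{sw}$, and translate tests into suspensions:
$$\ulcorner W=W'\urcorner=\mathsf{if}(W,W',\hat T,\hat F),\qquad\ulcorner\neg\psi\urcorner=\mathsf{if}(\ulcorner\psi\urcorner,\hat T,\hat F,\hat T),$$
$$\ulcorner\psi\wedge\psi'\urcorner=\mathsf{if}(\ulcorner\psi\urcorner,\hat T,\ulcorner\psi'\urcorner,\hat F).$$
For $|P|\ge3$, the suspension $\ulcorner\psi\urcorner$ has the value of $\hat T$ if $\psi$ holds, and that of $\hat F$ otherwise. So $\mathsf{sw}(\ulcorner\psi\urcorner,A_i,A_j)$ has the required values. Each level of $\psi$ multiplies the size by a constant, and each gate adds a constant to the shared size. ∎

**Theorem 15 (Small Solutions).** *Let $(\nabla,\Psi)$ be a solvable problem of size $N$.*

1. *If no C or AC symbol occurs in $\Psi$, it has a solution of size $N^{O(1)}$.*
2. *If no AC symbol occurs in $\Psi$, it has a solution of shared size $N^{O(1)}$.*

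*Proof.* If no partition is admissible, take $\mathit{id}$. Otherwise, call a test *small* if it has depth $O(\log N)$ in case (1), or a circuit of polynomial size in case (2). Counting has Boolean formulas of logarithmic depth [20]. So small tests are closed under a constant number of layers of Boolean operations, counting and comparison of counts, each with polynomially many inputs. In particular, there is a small test $R_{i,r}$ saying that $i$ is the least element of the $r$-th block.

*Step 1: describing local solutions.* We choose $\sigma_P\in L_P$ for all admissible $P$, so that for all $r,r'\le n$ a small test expresses "$r\le|P|$ and $\sigma_P(a_r)=a_{r'}$" at these partitions. In case (2), convert the algorithm of Lemma 12 into a circuit whose inputs are the equalities $A_i=A_j$.

In case (1), all trees are ordered and some $L_P$ is non-empty. So after flattening, the two sides of each equation have the same shape. Suspensions $W$ stand opposite suspensions $W'$, and each $\pi\cdot X$ stands opposite some $\pi'\cdot X$. We define *links* of two kinds:

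- opposite suspensions give the link $(W,W')$;
- opposite occurrences $\pi\cdot X$ and $\pi'\cdot X$ give the links $(\pi\cdot A_l,\ \pi'\cdot A_l)$ for $l\le n$.

A link is *active* at $P$ if its first component differs in value from all binders above its position on the left side. For the second kind we also require that the value of $A_l$ is not forbidden for $X$. That value is forbidden iff, for some $W_0\#r$ in $\nabla$ and some occurrence of $\pi''\cdot X$ in $r$, the suspension $W_0$ equals $\pi''\cdot A_l$ and differs from the binders above that occurrence. Hence being active is a small test.

Between ordered trees there is at most one shape isomorphism. For admissible $P$ the set $L_P$ is non-empty, so the values of the active links form a partial injection on $D_P$, and $L_P$ is the set of all its extensions. Let $\sigma_P$ be the extension that sends the $j$-th atom outside the domain to the $j$-th atom outside the range. It is described by small tests, using the $R_{i,r}$ and counting.

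*Step 2: three or more blocks.* Identify $a_r$ with $r$. For $r\le|P|$ put
$$\ell_r=|\{r'<r\mid\sigma_P(r')>\sigma_P(r)\}|,$$
and put $\ell_r=0$ for $r>|P|$. Let $\tau_q=(a_q\ a_{q+1})$. Insertion sort on the list $\sigma_P(1),\sigma_P(2),\ldots$ moves the $r$-th entry $\ell_r$ places to the left. Undoing these moves gives
$$\sigma_P=w_nw_{n-1}\cdots w_2,\qquad w_r=\tau_{r-\ell_r}\cdots\tau_{r-2}\tau_{r-1},$$
where $w_r$ is empty if $\ell_r=0$. The condition $\ell_r\ge r-q$ is a small test. Define
$$\pi_1=\prod_{r=n,\ldots,2}\ \ \prod_{q=1,\ldots,r-1}\ \ \prod_{i,j}\ (A_i\ A_j)^{(\ell_r\ge r-q)\,\wedge\,R_{i,q}\,\wedge\,R_{j,q+1}} .$$
Then $\pi_1$ has value $\sigma_P$ at each admissible $P$ with $|P|\ge3$, and it is the identity whenever $|P|\le2$.

*Step 3: at most two blocks.* Let $u$ solve the two-block parity equations. Then $(\omega_u)_P\in L_P$ for every admissible $P$ with $|P|\le2$. Obtain $\omega'$ from $\omega_u$ by replacing each swapping $(A_i\ A_j)$ with $(A_i\ A_j)^{A_1=A_1}$. It agrees with $\omega_u$ when $|P|\ge3$ and is the identity otherwise. So $\pi_1\circ(\omega')^{-1}\circ\omega_u$ is a solution by Lemma 7. It satisfies the size bound by Lemma 14. ∎

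### 6.2 Flat Solutions

**Theorem 16 (Long Flat Solutions).** *For every $m\ge1$ there is a flatly solvable problem of size $O(m)$, without function symbols, term-variables or swappings, all of whose flat solutions have at least $2^{m-2}$ swappings.*

*Proof.* Let $\nabla$ contain $T\#F$, $T\#Z$, $F\#Z$ and, for $i\le m$,
$$B_i\#C_i,\qquad B_i\#\lambda T.\lambda F.B_i,\qquad C_i\#\lambda T.\lambda F.C_i .$$
The admissible partitions correspond to the vectors $x\in\{1,-1\}^m$. Here $x_i=1$ means $(B_i,C_i)=(F,T)$, and $x_i=-1$ means $(B_i,C_i)=(T,F)$. Let $\Psi$ consist of
$$\lambda B_1\ldots\lambda B_m.T\sqsubseteq\lambda C_1\ldots\lambda C_m.F\qquad\text{and}\qquad\lambda C_i.T\sqsubseteq\lambda C_i.T\quad(i\le m).$$

Identify the values of $T,F,Z$ with $0,1,2\in\mathbb F_3$. If $x=(1,\ldots,1)$, the first equation says $\sigma(0)=1$ and the others are trivial. For any other $x$, the two sides of the first equation are equivalent closed terms, and the other equations say $\sigma(0)=0$. In both cases the local solutions have both signs. By Theorem 8, the problem is flatly solvable.

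Take a flat solution with $\ell$ swappings. On $\mathbb F_3$, the swapping of values $y,y'$ is the identity if $y=y'$, and is $z\mapsto y+y'-z$ otherwise. So the $j$-th swapping from the left acts as
$$z\mapsto e_j(x)\,z+b_j(x),$$
where $e_j=1$ if its two variables have equal values and $e_j=-1$ otherwise.

The $2^m$ multilinear monomials form a basis of the functions $\{1,-1\}^m\to\mathbb F_3$, and a product of monomials is again a monomial. If the $j$-th swapping involves $Z$, then $e_j$ is constant. Otherwise $e_j$ is the product of the quantities assigned to its two variables by
$$T\mapsto-1,\qquad F\mapsto1,\qquad B_i\mapsto x_i,\qquad C_i\mapsto-x_i .$$
In either case $e_j$ is a monomial up to sign. The function $b_j$ depends on at most two coordinates, so it involves at most four monomials.

The solution sends $0$ to $\sum_{j=1}^{\ell}e_1\cdots e_{j-1}b_j$, which involves at most $4\ell$ monomials. This function must be the indicator of $(1,\ldots,1)$, namely $2^{-m}\prod_i(1+x_i)$, which involves all $2^m$ monomials. Hence $4\ell\ge2^m$. ∎

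By Theorem 15(1), the same problems have nested solutions of size $m^{O(1)}$.

## 7 Conclusion and Future Work

Renamings that exist under each interpretation can be combined into one $\mathrm{NL}_A$-permutation unless the two-block partitions impose contradictory parities. One fresh atom-variable removes this obstruction. The principle gives the exact complexity of equivariance for every combination of free, A, C and AC symbols in our setting, and the complexity class changes only with AC.

Two questions on the size of solutions remain open: whether sharing can be avoided in Theorem 15(2), and whether solutions of polynomial shared size always exist modulo AC. We have also made no attempt to optimize the exponent in Theorem 15(1), which depends on the fixed gates of Lemma 14.
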